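\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\def\RR{{\mathbb R}}
\def\EE{{\mathbb E}}
\def\MM{{\mathcal M}}
\def\dd{{\mathrm d}}
\def\KL{{\mathrm{KL}}}

\begin{document}
\title{The best data-independent hypercube for Approximate Near Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hypercube method solves the $c$-approximate Near Neighbor problem in linear space. It maps $n$ points to short binary keys, and scans a Hamming ball around the key of the query. We ask how fast the method can be when the map is arbitrary. We assume that the map is chosen independently of the dataset, that every vertex of the ball is paid for, and that the input dimension is $\omega(\log n)$. We allow $n^{o(1)}$ tables.

For the Euclidean metric, $c\ge4$, and keys of at most $A\log n$ bits with $A\geq2$, the optimal query exponent is
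$$\Theta\bigg(\frac{\log c}{c\sqrt{\log\min\{A,c\}}}\bigg).$$
If the Hamming balls are replaced by the neighborhoods of any undirected graph, the optimum is $\Theta(\sqrt{\log c}/c)$. So a hypercube with long keys is optimal among graphs, up to a constant factor in the exponent. For the Manhattan metric, the optimum over all graphs is $\Theta(\log c/c)$, and on random binary inputs we find its leading constant as $c\to\infty$.

The best previous lower bounds were of order $1/c^2$ and $1/c$ respectively, and are attained by methods that use the query itself to select buckets. Our bounds exceed them for every $c>1$, by a factor that tends to infinity with $c$.
\end{abstract}

\section{Introduction}

We study near neighbor search among $n$ points of $\RR^d$ with linear or near-linear memory. Throughout, $d/\log n\to\infty$, the approximation factor is fixed as $n\to\infty$, and $\log$ has base~2.

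\begin{dfn}[$(c,r)$-ANN]
Let $c>1$ and $r>0$. Preprocess $n$ points of a metric space $(\MM,\dd)$ so that, given a query within distance $r$ of one of them, a point within distance $cr$ of the query is returned. We call a pair \emph{near} if its distance is at most $r$, and \emph{far} if its distance exceeds $cr$.
\end{dfn}

Locality Sensitive Hashing (LSH)~\cite{IM98} solves this problem with polynomially many hash tables. To save space one keeps few tables and probes many buckets in each. For $\ell_2$ and near-linear space, Panigrahy~\cite{Pan06} obtained query exponent $O(1/c)$. This was lowered to $O(1/c^2)$~\cite{AI08,Kap15}, and then to $4c^2/(c^2+1)^2$, by data-independent methods~\cite{Chr17,ALRW17}. Data-dependent hashing achieves $(2c^2-1)/c^4$, and there is a matching lower bound for structures that scan lists of points~\cite{ALRW17}. The corresponding exponent for $\ell_1$ is $(2c-1)/c^2$. Outside that model, function inversion improves the exponent by a constant factor~\cite{McC24}; see also~\cite{DGYZ26}.

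The hypercube method of Avarikioti, Emiris, Psarros and Samaras~\cite{AEPS16} is much simpler. It turns $\log n$ LSH values into as many bits. A query scans the buckets in a Hamming ball around its key, until a threshold number of points has been tested. This gives sublinear time for every $c>1$. Hamming-ball probing for bit sampling is also analyzed in~\cite{AAP17}. In these methods, the key of the query alone determines which buckets are visited. Lv et al.~\cite{LJW07} found experimentally that such step-wise probing needs more probes than probing directed by the query. One may suspect that the standard hash functions are to blame, and that a better map to the cube would close the gap. We show that no map does, even if the cube is replaced by another graph.

\begin{dfn}[Graph scheme]\label{Dscheme}
A \emph{table} consists of a finite undirected graph $G$, with loops allowed, an ordering of the neighbors of each vertex, and a measurable map $f$ from $\MM$ to the vertices. A point $p$ is stored in the bucket $f(p)$. A query $q$ visits the neighbors of $f(q)$ in order, and tests the points of each bucket in input order. It stops when it finds a point within distance $cr$, or after $T$ tests.

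A \emph{graph scheme of cost $T$} consists of $n^{o(1)}$ tables of maximum degree at most $T$. They may have any joint distribution that is independent of the dataset and the query. For every dataset and every query with a near point, some table must succeed with probability at least $1/2$. The \emph{exponent} is $\rho=\limsup\log T/\log n$. In a \emph{hypercube scheme}, each graph joins those strings of some $\{0,1\}^{d'}$ that are within some Hamming distance $R$.
\end{dfn}

As in~\cite{AEPS16}, the cost includes empty buckets. The lower bounds charge nothing for storing or evaluating $f$. To our knowledge, the best lower bounds known for such schemes were those of~\cite{ALRW17}.

In this paper we determine the order of the optimal exponent. For $\ell_2$, $c\ge4$, and hypercubes with $d'\le A\log n$, it decreases from $\Theta(\log c/c)$ at $A=2$ to $\Theta(\sqrt{\log c}/c)$ at $A=c$. Neither longer keys nor other graphs improve the order further (Theorem~\ref{Tl2}). Thus the loss relative to query-directed probing is more than quadratic. For $\ell_1$, the optimum lies between $(\frac12-o(1))\log c/c$ and $(\ln2+o(1))\log c/c$ as $c\to\infty$, and the smaller constant is the right one for random binary inputs (Theorem~\ref{Tl1}). In both metrics, graph schemes are strictly slower than the bound of~\cite{ALRW17} for every $c>1$.

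The upper bounds combine~\cite{AEPS16} with known hash families. Our main contribution is the lower bounds. Earlier ones~\cite{MNP07,OWZ11,ALRW17} study how noise spreads a single bucket. We instead follow walks in the graph, and collect a gain at each of $\log c$ scales. Chaining small Gaussian rotations is an idea of Kindler and O'Donnell~\cite{KO12}; on its own it leads only to order $1/c$. We handle small success probabilities by conditioning on success, as in the strong converses of~\cite{TW20}. The mutual information between two quantized correlated vectors, which underlies our problem, is studied in~\cite{WO08,PPM16}.

Section~\ref{Sds} gives the data structures, and Section~\ref{Slb} the lower bounds. Each treats a general metric first, then $\ell_2$, then $\ell_1$. We end with open questions.

\section{Data structures}\label{Sds}

We begin with a version of the construction of~\cite{AEPS16} in which a hash value may occupy several bits of the key.

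\begin{lem}\label{Lup}
Let $g:\MM\to\{1,\dots,k\}$ be a random map. Suppose that it separates each near pair with probability at most $a\in(0,1/2)$, and that each far pair collides with probability at most $b\in(0,1)$. Let $m=\lceil\ln n/\ln(1/b)\rceil$. There is a hypercube scheme with one table, success probability $1-o(1)$, and
$$d'=km,\qquad \rho\le\frac{2a\ln(ek/(ab))}{\ln(1/b)}.$$
If $k=2$, there is also one with $d'=m$ and $\rho\le a\ln(e/(ab))/\ln(1/b)$.
\end{lem}

\begin{proof}
Take $m$ independent copies of $g$, and let $R_0=\lfloor am+m^{2/3}\rfloor$. By Chebyshev's inequality, a near pair disagrees in at most $R_0$ copies with probability $1-o(1)$. The expected number of far points that disagree with the query in at most $R_0$ copies is at most
$$n\binom m{R_0}b^{m-R_0}\le\Big(\frac{em}{R_0b}\Big)^{R_0}.$$
By Markov's inequality, a threshold $\log n$ times larger suffices with probability $1-o(1)$.

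If $k=2$, use the $m$ values as the key, and let $R=R_0$. The ball has at most $(em/R_0)^{R_0}$ vertices. In general, encode each value by a standard basis vector of $\{0,1\}^k$, and let $R=2R_0$. The ball has at most $(ekm/(2R_0))^{2R_0}$ vertices. Taking logarithms gives both bounds.
\end{proof}

We obtain $g$ from an LSH function by giving each hash value an independent uniform label in $\{1,\dots,k\}$. This multiplies every separation probability by $1-1/k$. The labels are generated on demand. For the families below, the scheme takes $O(dn)$ words of space and query time $dn^{\rho+o(1)}$, with constants depending on $c$.

\subsection{The $\ell_2$ case}

We scale so that $r=1$. For short keys we use the random lines of~\cite{DIIM04}. For longer keys we use ball carving~\cite{CCG98,AI08} in dimension $O(\log k)$.

\begin{lem}\label{Lup2}
For $c\ge4$ and $A\ge2$, there is a one-table hypercube scheme for $\ell_2$ with $d'\le A\log n$ and
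$\rho=O\big(\log c/(c\sqrt{\log\min\{A,c\}})\big)$.
\end{lem}

\begin{proof}
We may assume that $c$ exceeds any given absolute constant, since a single bucket gives exponent 1. Let $k=\lfloor\min\{A,c\}\rfloor$.

Suppose that $k<9$. Hash $p$ to $\lfloor(\langle p,v\rangle+t)/c\rfloor$, where $v$ is standard Gaussian and $t$ is uniform in $[0,c]$. A near pair is separated with probability at most $1/c$. A far pair collides with probability at most $\EE\max\{0,1-|v_1|\}<0.37$. With two labels, Lemma~\ref{Lup} applies with $a=1/(2c)$ and $b=0.685$. It gives $d'\le2\log n$ for large $n$, and $\rho=O(\log c/c)$.

Now let $k\ge9$, $t=\lceil2\ln k\rceil$ and $w=c/8$. Let $M$ be a $t\times d$ matrix of independent $N(0,1/t)$ entries. Place balls of radius $w$ at the points of $4w\mathbb Z^t$. Take enough independent uniform translates of this arrangement that any given point is left uncovered with probability at most $1/k$. Their number depends only on $k$. Hash $p$ to the ball containing $Mp$ in the first translate that covers it, or to a special value if there is none.

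Let $B,B'$ be the balls of radius $w$ around $Mp,Mq$. By considering the first translate that covers either point, we see that $p,q$ are separated with probability at most
$$2\,\mathrm{vol}(B\setminus B')/\mathrm{vol}(B)=O\big(\sqrt t\,|M(p-q)|/w\big).$$
For a near pair, the expectation is $O(\sqrt{\log k}/c)$. A far pair shares a ball only if $|M(p-q)|\le|p-q|/4$. By the chi-square tail bound, this has probability at most $(e^{15/16}/16)^{t/2}\le1/k$. With $k$ labels, we may therefore take $a=\Theta(\sqrt{\log k}/c)$ and $b=3/k$. Since $\ln(1/b)\ge\frac12\ln k$, Lemma~\ref{Lup} gives the stated exponent, with $d'\le k\log n$ for large $n$.
\end{proof}

\paragraph*{Discussion on parameters.} Only nonempty buckets are stored, so $d'>\log n$ is compatible with linear space. Long keys help because a block carries about $\log k$ bits of information, while its probability of changing grows only as $\sqrt{\log k}$.

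\subsection{The $\ell_1$ case}

\begin{lem}\label{Lup1}
There is a one-table hypercube scheme for $\ell_1$ with $\rho\le(1+o(1))\ln c/c$ as $c\to\infty$.
\end{lem}

\begin{proof}
Use a randomly shifted grid of side $w=cr/s$, where $s=1/\ln c$. A pair with difference $z$ collides with probability $\prod_i\max\{0,1-|z_i|/w\}$, which lies between $1-\|z\|_1/w$ and $e^{-\|z\|_1/w}$. Apply Lemma~\ref{Lup} with two labels, $a=s/(2c)$ and $b=(1+e^{-s})/2$. Here $\ln(1/b)=(1+o(1))s/2$.
\end{proof}

\section{Lower bounds}\label{Slb}

Let $(X,Y)$ be an exchangeable pair of random points with law $P$, and let $X'$ be a copy of $X$ independent of the pair. For a map $f$ into a graph with adjacency $\sim$, put
$$\delta=\Pr[f(X)\sim f(Y)],\qquad\beta=\Pr[f(X')\sim f(Y)].$$
We first reduce the problem to an inequality between $\delta$, $\beta$ and the degree.

\begin{lem}\label{Lred}
Suppose that $\Pr[\dd(X,Y)\le r]\to1$ and $\Pr[\dd(X',Y)\le cr]=o(1/n)$. Every graph scheme of cost $T$ has a realization $(G,f)$ of one of its tables, and a subgraph of $G$, for which $\delta\ge n^{-o(1)}$ and $\beta\le Tn^{-1+o(1)}$.
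\end{lem}

\begin{proof}
Let the dataset consist of independent copies $X_1,\dots,X_n$ of $X$. Choose a uniform index $I$, and a query $q$ with $(X_I,q)$ distributed as $P$. With probability $1-o(1)$, the point $X_I$ is near $q$ and all others are far. If there are $\tau$ tables, then some realization of one table tests $X_I$ with probability at least $1/(3\tau)$. Fix it, and let $\omega=\tau\ln n$.

Let $\mathcal N(u)$ be the longest initial segment of the neighbor list of $u$ such that $\Pr[f(X')\in\mathcal N(u)]\le T\omega^2/n$. Condition on $I,X_I,q$. Suppose that $I-1\ge n/\omega$, and that $f(X_I)$ is a neighbor of $f(q)$ outside $\mathcal N(f(q))$. The number of points among $X_1,\dots,X_{I-1}$ that precede $X_I$ in the scan is then binomial with mean at least $T\omega$. By Chebyshev's inequality, it is below $T$ with probability $O(1/\omega)$. Also $\Pr[I-1<n/\omega]=O(1/\omega)$. Hence
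$$\Pr[f(X)\in\mathcal N(f(Y))]\ge1/(3\tau)-O(1/\omega)\ge1/(4\tau).$$
Keep the edges $uv$ with $v\in\mathcal N(u)$ or $u\in\mathcal N(v)$. Then $\delta\ge1/(4\tau)$ and $\beta\le2T\omega^2/n$.
\end{proof}

Entropy $H$, mutual information $I$ and relative entropy $\KL$ are measured in nats. We use their chain rules, data processing, and the variational inequality
\begin{equation}\label{Edv}
\EE_Q\,g\le\KL(Q\|P)+\ln\EE_P\,e^g.
\end{equation}
Suppose that $\KL(Q\|P)\le\Delta$, and that $f(X)\sim f(Y)$ almost surely under $Q$. Then
\begin{equation}\label{Emi}
H_Q(f(X))\ge I_Q(f(X);f(Y))\ge\ln(1/\beta)-2\Delta.
\end{equation}
Indeed, the relative entropy of the $Q$-law of the two keys with respect to the product of their $P$-laws is at least $\ln(1/\beta)$. It equals their mutual information plus two marginal relative entropies, each at most $\Delta$.

\subsection{The $\ell_2$ case}

Let $P_\phi$ be the law of $(X,Y)$, where $Y=X\cos\phi+W\sin\phi$ and $X,W$ are independent standard Gaussian vectors. For a random vector $Z$, write $\|Z\|^2=\EE|Z|^2$. We need three standard facts.

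First, applying~\eqref{Edv} to linear functions gives
\begin{equation}\label{Emean}
|\EE_QZ|^2\le2\kappa\,\KL\big(Q_Z\,\|\,N(0,\kappa I_d)\big).
\end{equation}

Second, let $\xi,\zeta$ be jointly Gaussian vectors whose coordinate pairs are independent, each with correlation $\pm\varrho$ for a common $\varrho\in[0,1)$. Hypercontractivity~\cite{Nel73} and its reverse~\cite{Bor82} state that, for $F,F'\ge0$,
\begin{equation}\label{Ehyp}
\|F(\xi)\|_{L^{1-\varrho}}\|F'(\zeta)\|_{L^{1-\varrho}}\le\EE F(\xi)F'(\zeta)\le\|F(\xi)\|_{L^{1+\varrho}}\|F'(\zeta)\|_{L^{1+\varrho}}.
\end{equation}
Let $P$ be the law of $(\xi,\zeta)$, and $Q$ another law. Take $F,F'$ to be the marginal densities of $Q$ with respect to $P$, raised to the power $1/(1+\varrho)$. Then~\eqref{Edv} gives
\begin{equation}\label{Ehyp2}
\KL(Q_\xi\|P_\xi)+\KL(Q_\zeta\|P_\zeta)\le(1+\varrho)\KL(Q\|P).
\end{equation}

Third, let $\|X\|<\infty$ and $B_s=sX+N_s$, where $N$ is an independent standard Brownian motion. The I-MMSE formula~\cite{GSV05} states that $I(X;B_s)=\frac12\int_0^s\|X-\EE[X|B_t]\|^2dt$. Let $U,V$ take finitely many values, with $(X,U,V)$ independent of $N$. Apply the formula given $V$, and given $(U,V)$, and subtract. By Pythagoras' theorem,
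\begin{equation}\label{Eimmse}
\frac12\int_0^s\big\|\EE[X|U,V,B_t]-\EE[X|V,B_t]\big\|^2dt=I(U;B_s|V)\le H(U|V).
\end{equation}

\subsubsection{One scale}

The next lemma is the central step. It says that if the keys of two points at angle $\phi$ nearly determine each other, then a noisy observation of one point cannot resolve its key too quickly.

\begin{lem}\label{Lone}
Let $0<\phi\le1/2$, $u=1/\sin\phi$ and $\Gamma=u^2-1$. Let $(X,Y)$ have a law $Q$ with $\KL(Q\|P_\phi)\le\Delta$. Suppose that $V=f(X)$ and $U=f(Y)$ take finitely many values, and that $H(U|V),H(V|U)\le h$. Then $\psi(s)=H(V|B_s)+\Delta$ satisfies
$$\psi(\Gamma)\le4(h+u^2\Delta),\qquad
\int_0^\Gamma(1+s)^2\psi'(s)^2\,ds\le256\,u^2\,\psi(\Gamma)\,(h+u^2\Delta).$$
\end{lem}

\begin{proof}
Adjoin the independent process $N$ to both $Q$ and $P=P_\phi$. This does not change their relative entropy. All expectations and entropies are under $Q$.

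We start with the first inequality. Write $B=B_\Gamma$. Under $P$, given $B$, the coordinates of $X$ and $Y$ have correlation $\sqrt{\Gamma/(1+2\Gamma)}<3/4$. For $S$ equal to $X$, $Y$ or $(X,Y)$, put $K_S=\EE\,\KL(Q_{S|V,B}\|P_{S|B})$. The chain rule gives
$$K_X\ge H(V|B),\qquad K_{(X,Y)}\le H(V|B)+\Delta,\qquad K_Y\ge I(V;Y|B)\ge H(V|B)-h.$$
By~\eqref{Ehyp2}, $K_X+K_Y\le\frac74K_{(X,Y)}$. Thus $H(V|B)\le4h+7\Delta$, which suffices because $u>2$.

For the second inequality, fix $s\in(0,\Gamma)$ and define
$$m_V=\EE[X|V,B_s]-\EE[X|B_s],\qquad m_U=\EE[X|U,B_s]-\EE[X|B_s],\qquad\sigma(s)=\|m_V-m_U\|.$$
By~\eqref{Eimmse}, the function $\psi$ is absolutely continuous, with $\psi'(s)=-\frac12\|m_V\|^2$ almost everywhere. Comparing both $\EE[X|V,B_s]$ and $\EE[X|U,B_s]$ with $\EE[X|U,V,B_s]$, we also obtain
\begin{equation}\label{Esigma}
\int_0^\Gamma\sigma(s)^2ds\le4H(U|V)+4H(V|U)\le8h.
\end{equation}

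Let $W=(Y-X\cos\phi)/\sin\phi$, and put
$$Z=X-\sqrt\Gamma\,W-N_\Gamma,\qquad O=(Y,B_s,B_\Gamma),\qquad\kappa=1+2\Gamma.$$
Under $P$, the vector $Z$ has law $N(0,\kappa I_d)$. It is uncorrelated with $O$, and hence independent of it. Similarly, $W$ is standard Gaussian and independent of $X$ under $P$. The chain rule and~\eqref{Emean} therefore give
\begin{equation}\label{Ethree}
\|\EE[W|X]\|^2\le2\Delta,\qquad\|\EE[Z|O]\|^2\le2\kappa\Delta,\qquad\|\EE[Z|V,O]\|^2\le2\kappa\psi(\Gamma).
\end{equation}
For the last bound, note that conditioning on $V$ adds $I(V;Z|O)\le H(V|B_\Gamma)$ to the expected relative entropy.

The vector $m_V$ is orthogonal to all functions of $B_s$, and to $N_\Gamma-N_s$. Also $\EE\langle X,m_V\rangle=\|m_V\|^2$. Since $X-N_s=(1+s)X-B_s$, we get
$$(1+s)\|m_V\|^2=\EE\langle X-N_\Gamma,m_V\rangle
=\sqrt\Gamma\,\EE\langle W,m_V\rangle+\EE\langle Z,m_U\rangle+\EE\langle Z,m_V-m_U\rangle.$$
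Here $m_V$ is a function of $(X,N_s)$, $m_U$ is a function of $O$, and $m_V-m_U$ is a function of $(V,O)$. We apply Cauchy--Schwarz to the three terms, with the three bounds of~\eqref{Ethree}. Using $\|m_U\|\le\|m_V\|+\sigma(s)$ and $\Delta\le\psi(\Gamma)$, we find
$$(1+s)\|m_V\|^2\le2\sqrt{2\kappa\Delta}\,\|m_V\|+2\sqrt{2\kappa\psi(\Gamma)}\,\sigma(s).$$
The first term on the right is at most $\frac{1+s}2\|m_V\|^2+\frac{4\kappa\Delta}{1+s}$. Hence
$$(1+s)|\psi'(s)|\le\frac{4\kappa\Delta}{1+s}+2\sqrt{2\kappa\psi(\Gamma)}\,\sigma(s).$$
Square and integrate. By~\eqref{Esigma}, the integral is at most $32\kappa^2\Delta^2+128\kappa\psi(\Gamma)h$. The claim follows from $\kappa\le2u^2$ and $\Delta\le\psi(\Gamma)$.
\end{proof}

\subsubsection{All scales}

Fix $0<\theta\le1/4$, and a map $f$ into a finite undirected graph with $\delta>0$ under $P_\theta$. Let $J=\lfloor\log(1/\theta)\rfloor$. Let $T_j$ be the largest number of vertices reachable from one vertex by walks of length exactly $2^j$. For $0\le j<J$, put $\theta_j=(2^j+1)\theta/2$. Then
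$$\theta_0=\theta,\qquad\tfrac32\theta_j\le\theta_{j+1}<2\theta_j,\qquad\theta_j\le\tfrac12.$$
We write $C_\theta$ for constants depending only on $\theta$. To use Lemma~\ref{Lone} at all these angles with the same function $\psi$, we need couplings with a common marginal.

\begin{lem}\label{Lchain}
There are laws $Q_0,\dots,Q_{J-1}$ of $(X,Y)$, all with the same $X$-marginal, such that $\KL(Q_j\|P_{\theta_j})\le C_\theta\ln(2/\delta)$. Under $Q_j$, the keys $f(X),f(Y)$ are almost surely joined by a walk of length $2^j$.
\end{lem}

\begin{proof}
Start with $S_{-1}=\RR^d$. Let $E_j$ be the set of pairs in $S_{j-1}\times S_{j-1}$ whose keys are joined by a walk of length $2^j$. Put
$$\delta_j=P_{\theta_j}(E_j),\qquad S_j=\{x\in S_{j-1}:P_{\theta_j}(E_j\mid X=x)\ge\delta_j/4\},\qquad E_j'=E_j\cap(S_j\times S_j).$$
Then $\delta_0=\delta$. Since $E_j$ is symmetric, $P_{\theta_j}(E'_j)\ge\delta_j/2$. In particular, $S_j$ has Gaussian measure at least $\delta_j/2$.

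Because $0<\theta_{j+1}<2\theta_j$, there is $\varrho_j\in(-1,1)$ with $\cos\theta_{j+1}=\cos^2\theta_j+\varrho_j\sin^2\theta_j$. Let $W,W'$ be $\varrho_j$-correlated standard Gaussian vectors, independent of a standard Gaussian $X$. Then
$$Y=X\cos\theta_j+W\sin\theta_j,\qquad Y'=X\cos\theta_j+W'\sin\theta_j$$
have joint law $P_{\theta_{j+1}}$. If $(X,Y)$ and $(X,Y')$ both lie in $E'_j$, then $(Y,Y')\in E_{j+1}$. Apply the left inequality of~\eqref{Ehyp} given $X$, and then Jensen's inequality. This yields
$$\delta_{j+1}\ge(\delta_j/2)^{2/(1-|\varrho_j|)}.$$
Hence $\ln(1/\delta_j)\le C_\theta\ln(2/\delta)$ for all $j<J$.

To define $Q_j$, draw $X$ from the Gaussian measure conditioned on $S_{J-1}$, and then $Y$ from $P_{\theta_j}$ conditioned on $X$ and on $E_j$. Since $S_{J-1}\subseteq S_j$, the density of $Q_j$ with respect to $P_{\theta_j}$ is at most $8/(\delta_{J-1}\delta_j)$.
\end{proof}

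\begin{lem}\label{Lall}
There is an absolute constant $C$ such that, for $1\le i\le J$,
$$\sqrt i\,\ln(1/\beta)\le C\max_{1\le l\le i}2^l\ln T_{J-l}+C_\theta\ln(2/\delta).$$
\end{lem}

\begin{proof}
Take the laws of Lemma~\ref{Lchain}, and let $\Delta=C_\theta\ln(2/\delta)>0$ bound their relative entropies. They all define the same function $\psi$. Under $Q_j$, both conditional entropies of the keys are at most $\ln T_j$.

Put $u_0=1$, and $u_l=1/\sin\theta_{J-l}$ for $1\le l\le J$. Since $0.95x\le\sin x\le x$ on $[0,1/2]$, we have $u_{l-1}/u_l\le3/4$ and $u_l\le2^{l+3}$. Define
$$s_l=u_l^2-1,\qquad\lambda_l=u_l\psi(s_l),\qquad a_l=u_{l-1}\big(\psi(s_{l-1})-\psi(s_l)\big),\qquad L=\max_{1\le l\le i}u_l\big(\ln T_{J-l}+u_l^2\Delta\big).$$
By Cauchy--Schwarz, $a_l^2\le\int_{s_{l-1}}^{s_l}(1+s)^2\psi'(s)^2ds$. For $1\le k\le i$, Lemma~\ref{Lone} applied to $Q_{J-k}$ thus gives
$$\lambda_k\le4L,\qquad\sum_{l=1}^ka_l^2\le256L\lambda_k.$$

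We have $\lambda_{l-1}\le a_l+\frac34\lambda_l$, so $\lambda_{l-1}^2\le4a_l^2+\frac34\lambda_l^2$ by convexity. Summing over $l\le k$ and rearranging, we find that $\Sigma_k=\sum_{l=0}^k\lambda_l^2$ satisfies
$$\Sigma_k\le16\sum_{l=1}^ka_l^2+4\lambda_k^2\le4112\,L\lambda_k.$$
Consequently,
$$\frac1{\Sigma_{k-1}}-\frac1{\Sigma_k}\ge\frac{\lambda_k^2}{\Sigma_k^2}\ge\frac1{(4112L)^2}.$$
Summing over $k\le i$ yields $\sqrt i\,\lambda_0\le4112L$. Finally, $\lambda_0\ge H(f(X))\ge\ln(1/\beta)-2\Delta$, by~\eqref{Emi} applied to $Q_0$.
\end{proof}

\begin{thm}\label{Tl2}
Let $c\ge4$ and $A\ge2$. For $\ell_2$, the infimum of the exponents of graph schemes is $\Theta(\sqrt{\log c}/c)$. For hypercube schemes with $d'\le A\log n$, it is
$$\Theta\bigg(\frac{\log c}{c\sqrt{\log\min\{A,c\}}}\bigg).$$
The implied constants are absolute.
\end{thm}

\begin{proof}
The upper bounds are in Lemma~\ref{Lup2}. For the lower bounds, we may assume $\rho\le1/2$. Take $\theta=1/c$ and $r^2=1.5d/c^2$. Under $P_\theta$, we have $\EE|X-Y|^2\le d/c^2$ and $\EE|X'-Y|^2=2d$. Since $d/\log n\to\infty$, chi-square concentration shows that Lemma~\ref{Lred} applies. Together with Lemma~\ref{Lall}, it gives for large $n$
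\begin{equation}\label{Emain}
\sqrt i\,\ln n\le3C\max_{1\le l\le i}2^l\ln T_{J-l},\qquad1\le i\le J=\lfloor\log c\rfloor.
\end{equation}
In every graph, $\ln T_j\le2^j\ln T$. Taking $i=J$ gives $\rho\ge\sqrt J/(3Cc)$. This proves the first claim, and the second when $A\ge c$.

Now let $A<c$, and let the table be a hypercube of radius $R$. Taking $i=1$ in~\eqref{Emain}, and using $T_j\le2^{d'}$, we see that $R\ge1$ and $d'=\Omega(\log n)$. A Hamming ball of radius $k\ge1$ has at most $\binom{d'+k}k\le(e+ed'/k)^k$ vertices. Put $x=2^JR/\log n$, and take $i=\lfloor\log A\rfloor$. A walk of length $2^{J-l}$ stays within radius $2^{-l}x\log n$, so~\eqref{Emain} gives
$$x\ln(e+eA^2/x)=\Omega\big(\sqrt{\log A}\big).$$
The left side increases with $x$. At $x=\varepsilon/\sqrt{\log A}$, with $\varepsilon\le1/2$, it is $O(\varepsilon\ln(1/\varepsilon)\sqrt{\log A})$. Hence there is an absolute $\varepsilon>0$ such that
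$$d'\ge\varepsilon\log n,\qquad R\ge R':=\Big\lfloor\frac{\varepsilon\log n}{c\sqrt{\log A}}\Big\rfloor.$$
It follows that $T\ge\binom{d'}{R'}\ge c^{R'}$, so $\rho\ge\varepsilon\log c/(c\sqrt{\log A})$.
\end{proof}

\subsection{The $\ell_1$ case}

Now let $P$ be the law of two uniform vectors $X,Y\in\{-1,1\}^d$ with independent coordinate pairs and $\EE X_iY_i=\alpha\in(0,1)$. Here the gain has a different source. Two points of the cube have many midpoints, so many walks in the graph must share their endpoints. We collect this gain each time the length of the walk doubles. The total is
$$\Lambda(\alpha)=\sum_{j\ge1}2^{-j}\,\frac{1-\alpha^{2^j}}{1+\alpha^{2^j}}.$$

\begin{lem}\label{Lcube}
For $0<\lambda<\Lambda(\alpha)$ there is a constant $C_{\alpha,\lambda}$ such that every map from $\{-1,1\}^d$ to an undirected graph of maximum degree at most $T$, with $\delta>0$, satisfies
$$(1-\lambda)\ln T\ge\lambda\ln(1/\beta)-C_{\alpha,\lambda}\ln(1/\delta).$$
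\end{lem}

\begin{proof}
Let $Q$ be $P$ conditioned on $f(X)\sim f(Y)$. It is symmetric, and $\KL(Q\|P)=\Delta:=\ln(1/\delta)$. Extend both $Q$ and $P$ to stationary Markov chains $X_0,X_1,\dots$. By the chain rule, their first $k$ steps have relative entropy at most $k\Delta$. Working under $Q$, put $V_k=f(X_k)$, $H=H(V_0)$ and $h_k=H(V_k|V_0)$. Then
\begin{equation}\label{Emid}
h_{2k}+H(V_k|X_0,X_{2k})\le H(V_k,V_{2k}|V_0)\le2h_k.
\end{equation}

We bound the entropy of the midpoint. Write $O=(X_0,X_{2k})$ and $V=V_k$. Under $P$, the posterior mean $\xi$ of one coordinate of $X_k$ given $O$ is a symmetric variable in $[-1,1]$. A direct calculation gives
$$s:=\EE_P\,\xi^2=\frac{2\alpha^{2k}}{1+\alpha^{2k}}.$$
Fix $0<\epsilon\le1$, and let $t=1+\epsilon$ and $t'=1+s\epsilon$. We claim that, under $P$, every $g\ge0$ satisfies
\begin{equation}\label{Ebon}
\big\|\EE_P[g(X_k)|O]\big\|_{L^t}\le\|g(X_k)\|_{L^{t'}}.
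\end{equation}
We adapt the usual proof of Bonami's inequality~\cite{Bon70}. By tensorization through Minkowski's inequality, it suffices to treat $d=1$ and $g(x)=1+yx$ with $|y|\le1$. For $i\ge1$,
$$\binom t{2i}=\frac{t(t-1)}{(2i)!}\prod_{l=2}^{2i-1}(l-t)\ge0,\qquad\text{so}\qquad s\binom t{2i}\le\frac t{t'}\binom{t'}{2i}.$$
Since $\EE_P\,\xi^{2i}\le s$, we obtain
$$\EE_P(1+y\xi)^t\le1+\frac t{t'}\sum_{i\ge1}\binom{t'}{2i}y^{2i}\le\Big(1+\sum_{i\ge1}\binom{t'}{2i}y^{2i}\Big)^{t/t'},$$
which is~\eqref{Ebon}.

Let $P(v)$ and $P(v|O)$ be the prior and posterior probabilities of $V=v$ under $P$. Applying~\eqref{Ebon} to the indicator of each bucket gives
$$\EE_P\big[P(V|O)^{\epsilon}P(V)^{1-t/t'}\big]=\sum_vP(v)^{1-t/t'}\,\EE_P\big[P(v|O)^t\big]\le\sum_vP(v)=1.$$
By~\eqref{Edv},
$$\epsilon\,\EE_Q\ln\frac1{P(V|O)}\ge\Big(\frac t{t'}-1\Big)\EE_Q\ln\frac1{P(V)}-2k\Delta.$$
The expectation on the left is at most $H(V|O)+2k\Delta$, and the one on the right is at least $H$. Therefore
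$$H(V|O)\ge\frac1{1+\epsilon}\cdot\frac{1-\alpha^{2k}}{1+\alpha^{2k}}\,H-\frac{4k\Delta}\epsilon.$$

Insert this in~\eqref{Emid}, divide by $2k$, and sum over $k=1,2,4,\dots,2^{J-1}$. The terms $h_k/k$ telescope. For $J$ large and $\epsilon$ small, depending only on $\alpha$ and $\lambda$, we get $h_1\ge\lambda H-2J\Delta/\epsilon$. By~\eqref{Emi}, $H\ge h_1+\ln(1/\beta)-2\Delta$. The lemma follows because $h_1\le\ln T$ and $\lambda<1$.
\end{proof}

\begin{thm}\label{Tl1}
For every $c>1$, graph schemes satisfy
$$\rho\ge\Lambda(1-1/c)>\frac{2c-1}{c^2}\quad\text{in }\ell_1,\qquad\qquad\rho\ge\Lambda(1-1/c^2)>\frac{2c^2-1}{c^4}\quad\text{in }\ell_2.$$
As $c\to\infty$, the optimal exponent for $\ell_1$, over graph schemes or over hypercube schemes, lies between $(\frac12-o(1))\log c/c$ and $(\ln2+o(1))\log c/c$.
\end{thm}

\begin{proof}
Take $\alpha>1-1/c$. The distances $\|X-Y\|_1$ and $\|X'-Y\|_1$ concentrate around $(1-\alpha)d$ and $d$. So Lemma~\ref{Lred} applies, with $r$ halfway between $(1-\alpha)d$ and $d/c$. Lemma~\ref{Lcube} gives $(1-\lambda)\rho\ge\lambda(1-\rho)$, that is, $\rho\ge\lambda$. Now let $\lambda\uparrow\Lambda(\alpha)$ and $\alpha\downarrow1-1/c$. On $\{-1,1\}^d$, the squared $\ell_2$ distance is twice the $\ell_1$ distance, which gives the Euclidean bound.

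Both strict inequalities say that $\Lambda(\alpha)>1-\alpha^2$. Put $x=\alpha^2$ and $F(x)=1-\Lambda(\alpha)$. Then
$$F(x)=\sum_{j\ge0}2^{-j}\frac{x^{2^j}}{1+x^{2^j}}=\frac x{1+x}+\frac12F(x^2).$$
We have $\frac x{1+x}+\frac{x^2}2<x$ on $(0,1)$. Induction on the partial sums gives $F(x)\le x$, and one more use of the recursion gives $F(x)<x$.

Finally, let $y=-\ln(1-1/c)$. The $j$th term of $\Lambda(1-1/c)$ is $2^{-j}\tanh(2^{j-1}y)$. It equals $y/2-O(4^jy^3)$ when $2^jy\le1$, and the remaining terms sum to $O(y)$. Hence $\Lambda(1-1/c)=\log c/(2c)+O(1/c)$. The upper bound is Lemma~\ref{Lup1}.
\end{proof}

On the random instance used in this proof, the constant $\frac12$ is exact. Take the first $\lceil\log n\rceil$ coordinates as the key, with radius $(1/(2c)+o(1))\log n$. Each bucket holds at most one far point in expectation. The exponent is therefore $H_2(1/(2c))=\log c/(2c)+O(1/c)$, where $H_2$ is the binary entropy in bits. Table~\ref{tab} compares the bounds for some values of $c$.

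\begin{table}[h]\centering
\begin{tabular}{|l|rrrr|}\hline
$c$ & 2 & 5 & 10 & 100\\ \hline\hline
Previous lower bound, $(2c-1)/c^2$ & 0.750 & 0.360 & 0.190 & 0.0199\\
Theorem~\ref{Tl1}, $\Lambda(1-1/c)$ & 0.770 & 0.425 & 0.258 & 0.0416\\
Hypercube of dimension $\log n$, $H_2(1/(2c))$ & 0.811 & 0.469 & 0.286 & 0.0454\\ \hline
\end{tabular}
\caption{Query exponents on random binary inputs, rounded.\label{tab}}
\end{table}

\section{Conclusion}

Among data-independent graph schemes with $n^{o(1)}$ tables, a single hypercube is optimal for $\ell_1$ and $\ell_2$, up to a constant factor in the exponent. For large $c$, its disadvantage relative to query-directed probing cannot be removed by choosing a better hash function or a better graph.

Several questions remain. Our Euclidean constants are far from optimized, and the leading constant is unknown. For worst-case $\ell_1$ inputs, our bounds differ by a factor of $2\ln2$. For $1<p<2$, the two cases suggest the order $(\log c)^{1/p}/c$ for $\ell_p$, which we have not proved. Finally, our lower bounds cover maps tuned to the input distribution, but not maps fitted to the actual dataset.

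\end{document}
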